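# Efron and Tibshirani's density estimator with an arbitrary carrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron and Tibshirani's estimator multiplies a carrier density by the exponential of a polynomial of degree $p$, fitted by maximum likelihood to $n$ observations on the line. We bound its risk for every carrier chosen independently of the data, and for every true density. The expected squared Hellinger error is at most an absolute constant times the sum of $p\log n/n$ and the Kullback–Leibler distance from the truth to the model. Nothing is assumed about tails, moments, smoothness, positivity or the size of the coefficients. A companion result covers kernel carriers computed from the same data. It assumes a square integrable density, a bounded kernel bounded away from zero near the origin, and a bandwidth between fixed powers of $n$. Up to logarithmic factors, the correction then moves the kernel estimate, in Hellinger distance, by no more than that estimate's bias plus $(p/n)^{1/2}$.

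**Key words:** *carrier density, exponential tilting, Hellinger distance, moment matching, oracle inequality, zeros of polynomials*

## 1. Introduction and summary

Observations $X_1,\dots,X_n$ are drawn independently from a density $f$ on the real line. Write $\Pi_p$ for the real polynomials of degree at most $p$. Given a measurable function $w\ge0$, the *carrier*, let $\mathcal F_p(w)$ consist of all probability densities of the form
$$w(x)\exp\{q(x)\},\qquad q\in\Pi_p,$$
and let $\hat f$ be the maximum likelihood estimate in this family. When $w$ is a density with bounded support, $\hat f$ is the member whose first $p$ moments equal those of the data. Efron and Tibshirani (1996) proposed taking for $w$ a preliminary estimate, typically the kernel estimate $\hat f_0(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h(x)=h^{-1}K(x/h)$.

Hjort (1995) asked how well the method performs. For fixed $p$, smooth $f$ and finite moments of order $2p$, he found that the correction changes the $h^2$ bias term but not the leading variance. He cautioned that missing moments or many parameters might do harm, and he suggested other carriers.

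There is reason for caution. High sample moments are governed by a few extreme observations, and to match them $\hat f$ may have to form very tall peaks. Since a polynomial cannot be changed locally, this might spoil the estimate everywhere. We show that it does not. Write
$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \mathrm{KL}(f,g)=\int f\log(f/g).$$
Throughout, $n\ge2$ and $1\le p<2n$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $w$ be any nonrandom carrier, $f$ any density, and $f_*$ any member of $\mathcal F_p(w)$ with $\mathrm{KL}(f,f_*)<\infty$. Then $\hat f$ exists and is unique almost surely, and*
$$\mathrm E\,H^2(\hat f,f)\le C\Bigl\{\mathrm{KL}(f,f_*)+\frac{p\log n}{n}\Bigr\}.$$

The next result lets the carrier depend on the data.

**Theorem 2.** *Let $\alpha\ge1$ and suppose $\int f^2\le n^\alpha$. With probability at least $1-1/n$, both of the following hold.*

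*(a) Let $w$ be any carrier, depending on the data in any way. If $f_*\in\mathcal F_p(w)$ satisfies $n^{-\alpha}\le f_*\le n^{\alpha}$ within distance $n^{-\alpha}$ of each observation, then*
$$H^2(\hat f,f)\le C_\alpha\log n\,\Bigl\{H^2(f_*,f)+\frac{p\log n}{n}\Bigr\}.$$

*(b) Let $w=\hat f_0$, where $K$ is a bounded density that is bounded away from zero near the origin, and $n^{-\alpha}\le h\le n^\alpha$. Then*
$$H^2(\hat f,\hat f_0)\le C_{\alpha,K}\log n\,\Bigl\{H^2(K_h*f,f)+\frac{p\log n}{n}\Bigr\}.$$

The proofs rest on two ideas. First, we move those zeros of the fitted polynomial that lie very near an observation. This gives a test function for the likelihood equations in which narrow peaks have been cut down, at the price of local error terms. Second, for an irregular carrier, we bound the local errors by comparing two samples that differ in one observation. Convexity shows that a large error can occur only at a few scales, determined by the other observations. The carrier is unlikely to be irregular at just those scales near the remaining observation.

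Section 2 discusses earlier work and Section 3 gives applications. The proofs are in Section 4, and Section 5 has some further remarks.

## 2. Relation to other results

Exponential families of growing dimension were used for density estimation by Crain (1974). The closest result to Theorem 1 is that of Barron and Sheu (1991). They obtain Kullback–Leibler rates for polynomial families on a bounded interval, with a smooth and bounded log-density and with $p^3/n\to0$. Their loss is stronger than ours and their rate has no logarithm. Theorem 1 needs none of these conditions, and its constant is the same for all carriers and all parameter values.

General likelihood bounds, such as those of Wong and Shen (1995), require finite bracketing entropy. This already fails for a normal carrier and $p=4$. Every Hellinger ball around the carrier contains densities with a peak of fixed mass arbitrarily far out, and so has no integrable envelope. We use a bracketing argument of their kind only after the likelihood has been truncated.

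The $\rho$-estimators of Baraud, Birgé and Sart (2017) attain the order $p\log n/n$ in exponential families without regularity conditions, and with a Hellinger approximation term. They are different estimators, defined through a minimax criterion over robust tests. Theorem 1 concerns ordinary maximum likelihood, which is a convex problem and depends only on $p$ sample moments.

Two further devices are borrowed. Working on circles where one monomial dominates comes from Wiman–Valiron theory (Hayman, 1974). Comparing convex fits after replacing one observation is familiar from stability arguments (Bousquet and Elisseeff, 2002).

## 3. Specific applications, and a limit

**3.1. Fixed carriers.** If $f\in\mathcal F_p(w)$, the risk is at most $Cp\log n/n$. This holds over the whole natural parameter space, including boundary points where the moments are infinite.

For a nonparametric example, let $w$ be any carrier on $[0,1]$, possibly with zeros, poles and gaps. Let $f=we^{v}$, with $v$ in a Hölder ball of order $r>0$. Jackson's theorem and Hoeffding's lemma give an $f_*$ with $\mathrm{KL}(f,f_*)=O(p^{-2r})$. Taking $p\asymp(n/\log n)^{1/(2r+1)}$ yields risk $O\{(\log n/n)^{2r/(2r+1)}\}$, uniformly in $w$.

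**3.2. Estimated carriers.** Let $w$ be any density estimate made from an independent sample. Conditioning in Theorem 1 gives
$$\mathrm EH^2(\hat f,f)\le C\{\mathrm E\,\mathrm{KL}(f,w)+p\log n/n\}.$$

For the original method, take $f$ to be the Cauchy density. Let $K$ be as in Theorem 2(b), symmetric and with bounded support, and let $h=n^{-1/5}$. Then $|K_h*f-f|\le Ch^2f$. For any $p\le n^{1/5}$ we get $H^2(\hat f,\hat f_0)=O_P(n^{-4/5}\log^2n)$, although none of the matched moments exists in the population.

**3.3. The degree cannot be proportional to $n$.** Let $m<n$, and let $\tilde f$ be any density estimate matching the first $2m$ sample moments. Put $v(x)=(1,x,\dots,x^m)^{\rm t}$ and
$$G(x)=v(x)^{\rm t}\Bigl\{\sum_iv(X_i)v(X_i)^{\rm t}\Bigr\}^{-1}v(x).$$
Then $\int G\tilde f=(m+1)/n$, so Jensen's inequality gives $\int\tilde f\,G/(1+G)\le(m+1)/(n+m+1)$. At a new observation, $G/(1+G)$ is the leverage of that observation among $n+1$. By exchangeability its mean is $(m+1)/(n+1)$, as in Mourtada (2022). Hence, for every $f$,
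$$\mathrm E\int|\tilde f-f|\ge\frac{2m(m+1)}{(n+1)(n+m+1)}.$$
Consistent moment matching therefore requires $p=o(n)$. The terms involving $p$ in our theorems tend to zero in this range, up to logarithmic factors.

## 4. Proof of the main results

In 4.1–4.6 all constants are absolute, and all $O$ and $o$ terms are uniform. Since $H^2\le2$, the bounds need only be proved for $p\le n$ and $n$ large.

### 4.1. Preparations

Let $P$ and $W$ have densities $f$ and $f_*$, and let $P_n$ be the empirical distribution. The estimate is $\hat P=e^qW$, where $q$ maximises
$$\mathcal L(v)=P_nv-\int e^v\,dW,\qquad v\in\Pi_p.$$
This function is upper semicontinuous, and strictly concave where finite. Almost surely the observations are distinct, and each has $W$-mass arbitrarily close to it on both sides.

For $v\ne0$ we have $\mathcal L(\theta v)\to-\infty$ as $\theta\to\infty$. Indeed, if $W(v>0)>0$, the integral grows exponentially. Otherwise $v\le0$ on the support, and $P_nv<0$ because $v$ cannot have $n$ double zeros. So the superlevel sets are compact, and $q$ exists and is unique.

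Restrict the integral to $[-B,B]$. As $B\to\infty$ the resulting functions decrease to $\mathcal L$, so their maximisers converge to $q$. The Kullback–Leibler distance between $P$ and $W$ conditioned on $[-B,B]$ converges to $\mathrm{KL}(f,f_*)$. By Fatou's lemma we may therefore assume that $W$ has bounded support. The likelihood equations then hold:
$$\int v\,d\sigma=0\quad\text{for all }v\in\Pi_p,\qquad\text{where }\sigma=P_n-\hat P.\tag{4.1}$$

Put
$$u=q-2,\qquad L=1200\log n,\qquad \phi(t)=\max\{-L,\min(t,L)\}.$$
We often use $u^-\,d\hat P\le e^2\,dW$. With $\ell=\log(f/f_*)$, define
$$\Xi=\frac1n\Bigl[p\log n+\sum_i\ell(X_i)\,1\{\ell(X_i)>\log n\}\Bigr].$$
The main task is to show that, outside an event of probability $1/n$, $\Xi\le1$ implies
$$\hat P\min(q,2)\le2+P_n\phi(u)+C\,\Xi.\tag{4.2}$$
This is a truncated form of the equation $\hat Pq=P_nq$.

### 4.2. Typical observations

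Two elementary facts will be used several times.

**(A)** Give weights $\omega_I$ to disjoint intervals $I$. Consider the points that cut their interval into two parts, one of which has $W$-mass at most $\omega_I$. These points have total $W$-mass at most $2\sum\omega_I$.

**(B)** Let $\Lambda(x)$ be the least power of two that is at least $300\{\log n+\ell(x)^+\}$. Call sets $B_\lambda$, indexed by the powers of two $\lambda\ge300\log n$, *negligible* if
$$W(B_\lambda)\le n^{20}e^{-\lambda/5}.$$
We have $f\le e^{\lambda/300}f_*$ where $\Lambda\le\lambda$. So the probability that $X_1\in B_\lambda$ for some $\lambda\ge\Lambda(X_1)$ is below $n^{-4}$. The sets may depend on $X_2,\dots,X_n$.

Fix a set $Y$ of at most $3n^5$ points that divides the line into *cells* of $(P+W)$-mass at most $n^{-5}$. Let its two outermost points lie beyond the support. For $x\notin Y$, let $y$ be the nearest point of $Y$, and let $l$ be such that $x$ lies in the *shell*
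$$S(y,l)=\{t:2^l\le|t-y|<2^{l+1}\}.$$
The points with the same $y$ and $l$, on the same side of $y$, form an interval, called a *piece*. Put
$$\eta=n^{-10},\qquad s=2^l,\qquad\rho_j=\eta^{2j+1}s,\qquad W_*(x,\rho)=\min\{W[x-\rho,x],\,W[x,x+\rho]\}.$$

Call $x$ *typical* if, with $\Lambda=\Lambda(x)$ and for $0\le j\le p$,
$$\text{both parts into which }x\text{ cuts its cell have }W\text{-mass at least }e^{-\Lambda},\tag{4.3}$$
$$W_*(x,\rho_j)\ge e^{-\Lambda}\,W[x-\rho_j,x+\rho_j],\tag{4.4}$$
$$W_*(x,\rho_j)\ge e^{-\Lambda}\eta^{2j}\sum_{l'}\frac{W(S(y,l'))}{(1+|l-l'|)^2}.\tag{4.5}$$

The sets where one of these fails, with $\lambda$ in place of $\Lambda$, are negligible. For (4.3), apply (A) to the cells. For the others, cut each piece by a grid of mesh $\rho_j$ and apply (A) to the resulting intervals. Their $\rho_j$-neighbourhoods have total mass $O(|Y|)$, since those from one piece overlap boundedly and stay within three adjacent shells. This handles (4.4). A piece holds $O(\eta^{-2j-1})$ intervals, so the weights in (4.5) sum to $O(|Y|/\eta)e^{-\lambda}$.

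From now on we assume that the observations are typical and lie in distinct cells. This fails with probability $O(n^{-3})$.

### 4.3. Moving the zeros

A circle with real centre $c$ and radius $R$ is *$\epsilon$-clean* for $v\in\Pi_p$ if $v$ has no complex zero with $\epsilon R\le|z-c|<R/\epsilon$. Suppose this holds with $\epsilon\le2\eta$, and that $k$ zeros lie inside the circle. Factorising $v$ gives
$$v(z)=v(c+R)\Bigl(\frac{z-c}{R}\Bigr)^k\{1+O(p\epsilon)\}\qquad\text{for }R/2\le|z-c|\le2R.\tag{4.6}$$
The factor belonging to the outer zeros is constant, up to the same relative error, on the whole disc $|z-c|\le2R$.

The discs $D_i=\{|z-X_i|<s_i\}$ are disjoint. Let $j_i$ be the least $j\ge0$ for which the circle of radius $\rho_j$ about $X_i$ is $\eta$-clean for $u$. Then $D_i$ contains at least $j_i$ zeros, so $\sum j_i\le p$. When dealing with one observation $x$ we drop the index, write $\rho$ for this radius, and call $[x-\rho,x+\rho]$ the *core* of $x$. Put
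$$a_i=\Lambda(X_i)+2j_i\log(1/\eta).$$

Call $X_i$ *high* if $u(X_i)>L$. If $\ell(X_i)\le\log n$, then $\Lambda(X_i)\le L$. Since $W(u>L)<e^{-L}$, (4.3) shows that the cell of such a high observation contains a root of $u=L$. So there are at most $p$ of them, and
$$\sum_{i\text{ high}}a_i\le Cn\Xi.\tag{4.7}$$

Call $X_i$ a *peak* if $u(X_i)>1000a_i$. Peaks are high. For a peak $x$, let $Q$ be the monic factor of $u$ formed from its $k$ zeros within distance $\eta\rho$ of $x$. When $k$ is 1 or 2, (4.6) and Cauchy's estimate give
$$u^{(k)}=\{1+o(1)\}\,k!\,u(x+\rho)\rho^{-k}\quad\text{on the core}.$$
For $k\ge1$ we replace $Q$ by a monic $Q^*$ of the same degree, as follows.

1. If $k=1$, take $Q^*=z-\xi$, where $\xi$ lies between $x$ and the zero, and $u(\xi)=u(x)-2\Lambda$.
2. If $k=2$ and $u(x+\rho)<0$, take $Q^*=(z-x)^2$. We call such a peak a *spike*, and put $\kappa=|u(x+\rho)|/\rho^2$.
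3. In the remaining cases with $k\ge2$, give $Q^*$ a simple zero at each endpoint of the core where $u<0$, and put its other zeros at $x$. By (4.6), at least two zeros are put at $x$.

Let $g\in\Pi_p$ be the result of making all these replacements.

Each ratio $Q^*/Q$ lies in $[0,3]$ at real points outside its core, and equals $1+O(k\eta)$ when $|z-x|\ge s/2$. So $0\le g/u\le4$ on the line outside the altered cores, and $g/u=1+O(p\eta)$ outside the discs $D_i$ of the altered peaks.

On the altered cores, $g$ behaves as follows. In case 3, $g\ge0$ and $g(x)=0$. For a spike, $g(t)=-\{1+o(1)\}\kappa(t-x)^2$. In case 1, $g=\{1+o(1)\}\{u-u(\xi)\}$, so $g(x)\le4\Lambda$. In that case $u\ge u(x)$ on half of the core, and (4.4) gives
$$\int_{\rm core}g^-\,d\hat P\le Ce^{u(x)-2\Lambda}W({\rm core})\le Ce^{-\Lambda}e^{u(x)}W_*(x,\rho)\le n^{-5}.$$

### 4.4. Peaks without nearby zeros

Now let $x$ be a peak with $k=0$. Let $T$ be the power of two with $T\le u(x)<2T$, so that $T>500a$. Put
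$$r=|x-y|,\qquad M=\exp(n^3T),\qquad I_0=[y-r/M,\,y+r/M].$$
On the core $u\ge0.9T$, so the core has $W$-mass at most $e^{-0.9T}$. Applying (4.5) to $O(n^3T)$ shells gives
$$W\{t:r/M<|t-y|\le rM\}\le e^{-T/2}.\tag{4.8}$$
In particular, the shell of $x$ has mass at most $e^{-T/2}$.

No zero of $u$ lies within distance $\eta^{2p}s$ of $x$. Hence $|u|\le2T(5\eta^{-2p})^p$ on $|z-y|\le r$. With Schwarz's lemma this gives
$$|u|\le M^{1/2}\ \text{ on }|z-y|\le r,\qquad|u-u(y)|\le2M^{-1/2}\ \text{ on }|z-y|\le r/M.\tag{4.9}$$
By (4.3) and (4.8), $W(I_0)\ge e^{-\Lambda-1}$. Since $\hat P(I_0)\le1$, it follows that
$$u(y)\le\Lambda<T/500.\tag{4.10}$$

Call the points of $Y$ and the other observations *landmarks*. Consider points $x$ whose shell has mass at most $e^{-T/2}$, and for which some landmark has distance from $y$ in $[r/M^2,rM^2]$. They lie in $O(n^{13}T)$ such shells, and so form negligible sets, with $\lambda=T$. We may thus assume that no peak with $k=0$ has such a landmark. Let $\Omega$ be the event that this and the earlier assumptions hold.

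Let $b>rM^2$ be the least distance exceeding $r$ from $y$ to a landmark. For any peak, $u$ varies by more than 1 on the closed disc about it that reaches to $Y$. This follows from (4.10) or from the presence of a zero. So by (4.9) no observation within $r/M^2$ of $y$ is a peak, and all other peaks have distance at least $b$ from $y$.

Consequently the discs $O=\{|z-y|<b/4\}$ of different peaks with $k=0$ are disjoint. Each has distance at least $s_i/2$ from every other peak $X_i$. Thus $g/u$ is analytic on $O$ and equals $1+O(p\eta)$ there. For a constant $\omega=1+o(1)$ we get
$$g=\omega u\,\{1+O(1/M)\}\qquad\text{on }|z-y|\le2b/M.\tag{4.11}$$

Call $x$ a *plateau* if $O$ contains at most $T/100$ zeros of $u$, and then put $\Delta=[y-b/M,\,y+b/M]$. The set $\Delta\setminus I_0$ has $W$-mass at most $2n^{-5}$ and contains no observation other than $x$.

The values of $u$ at the remaining peaks with $k=0$ sum to at most $200p$. Together with (4.7) and Section 4.3, this gives
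$$\sum_{i\text{ high, not a plateau}}g(X_i)^+\le Cn\Xi.\tag{4.12}$$

### 4.5. The local errors

Let $d\tau=g\,d\sigma$, so that $\tau(\mathbb R)=0$ by (4.1). Define $E_i=\tau(\text{core})$ for a spike and $E_i=\tau(\Delta_i)$ for a plateau. Put
$$\mathcal E=1+|\tau|\Bigl(\mathbb R\setminus\bigcup\Delta_i\Bigr)+\sum_{\text{plateaus}}|E_i|.$$
The positive part of $\tau$ is $g^+P_n+g^-\hat P$. The preceding bounds and $\tau(\mathbb R)=0$ therefore give
$$\tau^+(\Delta_i)\le CT_i,\qquad\mathcal E\le C(\log n+\Xi)+2\sum E_i^+.\tag{4.13}$$

**Lemma 1.** *Let $\Gamma$ be a circle with real centre $c$ and radius $R$ that passes through no observation, and let $J=[c-R,c+R]$. Let $v\in\Pi_p$. Suppose that $g\ne0$ and $|v/g-\gamma|\le\epsilon$ on $R/2\le|z-c|\le2R$, for a real constant $\gamma$. Then*
$$\Bigl|\int_Jv\,d\sigma-\gamma\,\tau(J)\Bigr|\le C\epsilon\Bigl(\mathcal E+\sum T_i\Bigr),$$
*where the sum is over the plateaus whose disc $O_i$ meets $\Gamma$.*

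*Proof.* Split the Laurent series of $v/g-\gamma$ as $A_++A_-$, with the negative powers in $A_-$. By Cauchy's estimates, $|A_+|\le2\epsilon$ inside $\Gamma$ and $|A_-|\le\epsilon$ outside. The function $A_-$ is the sum of the principal parts of $v/g$ at its inner poles, so $gA_-\in\Pi_p$. By (4.1),
$$\int_Jv\,d\sigma-\gamma\,\tau(J)=\int_JA_+\,d\tau-\int_{J^c}A_-\,d\tau.$$
By (4.13), $|\tau|(\Delta_i)\le CT_i+|E_i|$. If $O_i$ misses $\Gamma$, the integrand is analytic on $O_i$, and so is constant on $\Delta_i$ up to $O(\epsilon/M_i)$. Such a $\Delta_i$ contributes at most $C\epsilon(|E_i|+T_i/M_i)$, and $\sum T_i/M_i\le1$. Bound the rest by total variation. ∎

**Lemma 2.** *Suppose that a spike $x$ has $E\ge\lambda/n$, where $\lambda\ge1$, and that $\mathcal E\le n^3E$. Then $\kappa^{-1/2}\le\rho$ and*
$$W_*(x,\kappa^{-1/2})\le Cne^{-\lambda/4}\int_{\rm core}e^{-\kappa(t-x)^2/32}\,dW(t).$$

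*Proof.* Both zeros of $Q$ are within $\eta\rho$ of $x$. So $1\le u(x)\le C\eta^2\kappa\rho^2$, which gives the first claim.

Let $J$ be the core. Lemma 1 with $v=u$, $\gamma=1$ and $\epsilon=O(p\eta)$ gives
$$E/2\le\int_Ju\,d\sigma\le u(x)/n+Cn^{-5}.$$
Thus $u(x)\ge\lambda/4$, and Lemma 1 applies in the same way to $v=u-u(x)+\lambda/4$. It gives $E/2\le\lambda/(4n)-\int_Jv\,d\hat P$, so
$$\int_Jv^-\,d\hat P\ge E/4.$$

Since $E\ge\frac12\kappa\int_J(t-x)^2d\hat P$, the set where $v^-\le\kappa(t-x)^2/16$ contributes at most $E/8$ to this integral. On the rest of $J$ use $v^-e^{-v^-}\le e^{-v^-/2}$. This gives
$$\frac1{8n}\le\frac E8\le e^{2+u(x)-\lambda/4}\int_Je^{-\kappa(t-x)^2/32}\,dW.$$
Finally, $u''\ge-3\kappa$ on $J$. So $u\ge u(x)-2$ on one side of $x$, up to distance $\kappa^{-1/2}$. Hence $e^{u(x)}W_*(x,\kappa^{-1/2})\le1$. ∎

**Lemma 3.** *Outside an event of probability $O(n^{-3})$, $\Omega$ holds and every spike and plateau satisfies*
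$$E_i\le\Lambda(X_i)/n+\mathcal E/n^3.$$

*Proof.* Fix $X_2,\dots,X_n$, and consider values $x$ of $X_1$ for which the sample is in $\Omega$. By (B) and symmetry, it suffices to cover the violating values by negligible sets.

*Comparing two samples.* Take two values $x$ and $\tilde x$, and mark the objects of the second sample by a tilde. Let $J=[c-R,c+R]$ contain both values. Outside $J$ we have $d(\sigma-\tilde\sigma)=e^2(e^{\tilde u}-e^u)\,dW$, so
$$\int_{J^c}(u-\tilde u)\,d(\sigma-\tilde\sigma)\le0.$$
By (4.1) the integral over $J$ is therefore nonnegative. That is,
$$\int_J\tilde u\,d\sigma+\int_Ju\,d\tilde\sigma\le\int_Ju\,d\sigma+\int_J\tilde u\,d\tilde\sigma.$$

Suppose that the circle over $J$ is clean for $u$ and $\tilde u$, with the same number of zeros inside, and that $\gamma=\tilde u(c+R)/u(c+R)$ is positive. In both cases below, $\tau(J)$ and $\tilde\tau(J)$ are positive, and Lemma 1 evaluates all four integrals with relative error $o(1)$. It follows that
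$$\gamma\,\tau(J)+\gamma^{-1}\tilde\tau(J)\le2\{\tau(J)+\tilde\tau(J)\}.\tag{4.14}$$

*Spikes.* Let $B_\lambda$ be the set of $x$ that are spikes with $\lambda\le nE<2\lambda$ and $\mathcal E\le n^3E$. Consider those with a given index $j$. Cut each piece into intervals $I$ by a grid of mesh $\eta\rho_j$. Take two such points $x,\tilde x$ in the same $I$, and let $J$ be the core of $x$.

The circle over $J$ is $2\eta$-clean for both polynomials, and meets no disc $O_i$ of either sample. Also $\tau(J)=E$ and $\tilde\tau(J)=\tilde E+O(n^{-5})$. The relative errors in Lemma 1 are $O(p\eta n^3)$. So (4.14) holds, and $\kappa/\tilde\kappa$ is bounded above and below by absolute constants.

Hence there is a $\delta=\delta_I$ with $\delta\le\kappa^{-1/2}\le C\delta$ for all these points of $I$. Cut $I$ into intervals $I'$ by a grid of mesh $\delta$. Apply Lemma 2 and (A), with weights
$$\omega_{I'}=Cne^{-\lambda/4}\int_{I^+}\exp\Bigl\{-\frac{\operatorname{dist}(t,I')^2}{C\delta^2}\Bigr\}\,dW(t),$$
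where $I^+$ is the $\rho_j$-neighbourhood of $I$. These weights sum to at most $Cne^{-\lambda/4}W(I^+)$. Since $\sum_IW(I^+)=O(|Y|/\eta)$, summing over $I$ and $j$ gives $W(B_\lambda)\le Cn^{17}e^{-\lambda/4}$. So these sets are negligible.

*Plateaus.* Fix $y$, $b$ and $T$. Let $B$ be the set of $x$ that are plateaus with these values, with $E\ge1/n$ and $\mathcal E\le n^3E$. By (4.13), $\mathcal E\le Cn^3T$.

Take $x,\tilde x\in B$ and a circle about $y$ that encloses both and has radius at most $b/M^2$. Suppose that it is $1/M$-clean for $u$ and $\tilde u$, with equal numbers of zeros inside and with $\gamma>0$. There is no observation in $\Delta\setminus J$, so
$$1/(2n)\le E-Cn^{-5}\le\tau(J)\le CT,$$
and likewise for $\tilde\tau(J)$. By (4.6) and (4.11), the relative errors in Lemma 1 are $O(pn^4T/M)$. Thus (4.14) gives
$$|\log\gamma|\le\log(CnT)\le\log M.\tag{4.15}$$

Put $m=\lfloor T/100\rfloor$, $N=3^m+1$ and $Z=20Nm^2$. We claim that $B$ does not contain points $x_1,\dots,x_N$ whose distances $r_\nu=|x_\nu-y|$ satisfy
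$$r_{\nu+1}\ge M^Zr_\nu\quad(\nu<N),\qquad b\ge M^Zr_N.$$

Suppose that it does, and let $u_1,\dots,u_N$ be the corresponding polynomials. Together they have at most $Nm$ zeros in $O$. So for each $\nu$ there is a radius $R_\nu\in[Mr_\nu,M^{3Nm+1}r_\nu]$ that is $1/M$-clean for all of them.

For $\nu\ge i$, define the *state* of $u_i$ at step $\nu$ as its number of zeros in $|z-y|<R_\nu$, together with the sign of $u_i(y+R_\nu)$. This number is at most $m$. It is at least 1, since otherwise $u_i$ would be nearly constant in the disc, contrary to (4.10). It is nondecreasing in $\nu$, and the sign can change only when the number does. So there are at most $3^m$ possible lists of successive distinct states, and two indices $i<i'$ have the same list.

At step $i'$, the polynomial $u_{i'}$ is in the first state of the list. At step $N$ both are in the last. Let $\nu^*\ge i'$ be the first step at which their states agree. Each advances by at most one place in the list per step, so $u_i$ is strictly ahead at every step from $i'$ to $\nu^*-1$. Hence, for all $R\in[R_{i'},R_{\nu^*}]$, $u_i$ has at least as many zeros in $|z-y|<R$ as $u_{i'}$ has.

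Let $\Phi_i(R)$ be the mean of $\log|u_i|$ on $|z-y|=R$. By Jensen's formula, its derivative with respect to $\log R$ is the number of zeros inside. So $\Phi_i-\Phi_{i'}$ is nondecreasing on $[R_{i'},R_{\nu^*}]$. By (4.9),
$$\Phi_{i'}(R_{i'})\le\{\tfrac12+m(3Nm+1)\}\log M\le5Nm^2\log M.$$
The maximum principle and (4.6) give $\Phi_i(R_i)\ge0$, so
$$\Phi_i(R_{i'})\ge\log(R_{i'}/R_i)\ge(Z-3Nm)\log M\ge17Nm^2\log M.$$
Thus $\Phi_i-\Phi_{i'}\ge12\log M$ at $R_{\nu^*}$. By (4.6) this contradicts (4.15), and the claim is proved.

Taking a maximal separated collection, we see that $B$ meets only $O(NZ\log M)$ shells. Each of them has mass at most $e^{-T/2}$. There are $O(n^{10})$ choices of $(y,b)$. So for given $T$ the union of the sets $B$ has mass at most
$$Cn^{13}\,9^mm^2\,Te^{-T/2}\le n^{20}e^{-T/5}.$$
These sets are negligible, and $T\ge\Lambda(x)$ at each of their points. ∎

### 4.6. Completing the proof of Theorem 1

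Assume the conclusion of Lemma 3, and that $\Xi\le1$. By (4.7) and (4.13),
$$\mathcal E\le C\log n,\qquad\sum E_i^+\le C\Xi.$$
Define the signed measure $\zeta=-u^-\hat P-\phi(u)P_n$. Since $\tau(\mathbb R)=0$, (4.2) is equivalent to $(\zeta+\tau)(\mathbb R)\le C\Xi$.

*Outside the intervals $\Delta_i$.* We have
$$\zeta+\tau=\{g-\phi(u)\}P_n-(g+u^-)\hat P.$$
At observations that are not high, $g=u\{1+O(p\eta)\}\le\phi(u)+n^{-5}$. The high ones are covered by (4.12). Off the altered cores, the second term contributes $O(p\eta+n\cdot n^{-5})$. On an altered core it contributes at most $E_i$ for a spike, and at most $n^{-5}$ otherwise. The total is at most $C\Xi$.

*On the interval $\Delta$ of a plateau.* We show that
$$(\zeta+\tau)(\Delta)\le E^++CL/n.\tag{4.16}$$
Choose a circle about $y$ with radius in $[rM^{1/2},rM]$ that is $\eta$-clean for $u$, and let $J$ be its real diameter. Since $u(x)-u(y)\ge1$, Schwarz's lemma gives $\max|u|\ge M^{1/2}/2$ on this circle. Lemma 1 with $v=1$ and $\gamma=0$ then gives
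$$|\sigma(J)|\le C2^pM^{-1/2}(\mathcal E+T)\le1/n.$$

Put $\beta=\hat P(J\setminus I_0)$. Then $\beta-2/n\le\sigma(I_0)\le\beta$. Using (4.9) and $-u^-\le\phi(u)$, we get
$$\zeta(\Delta)\le\zeta(I_0)\le-\int_{I_0}\phi(u)\,d\sigma\le L(\beta+3/n).$$
This proves (4.16) when $\beta\le40/n$.

Suppose $\beta>40/n$. Then $0\le\sigma(I_0)\le\beta$, so (4.9)–(4.11) give $\tau(I_0)\le T\beta/40+n^{-2}$. By (4.8), the part of $J\setminus I_0$ where $u\le T/4$ has $\hat P$-mass at most $1/n$. Therefore
$$\tau(\Delta\setminus I_0)\le3T/n+Cn^{-5}-\tfrac15T(\beta-1/n).$$
Adding the two bounds gives $\tau(\Delta)\le-T\beta/20\le-2L\beta$, and (4.16) again holds.

Since $L\le4\Lambda$, (4.7) bounds the sum of the terms $CL/n$ over all plateaus by $C\Xi$. This proves (4.2).

*From (4.2) to the risk.* For $t>0$ we have $t\min(\log t,2)-(t-1)\ge(\sqrt t-1)^2$. So the left side of (4.2) is at least $H^2(\hat f,f_*)$. Write $\psi(q)=2+\phi(q-2)$. Using $H^2\le2\Xi$ when $\Xi>1$, we obtain
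$$\mathrm EH^2(\hat f,f_*)\le\mathrm E\{P_n\psi(q)\}^++C\,\mathrm E\,\Xi+2/n.$$
The identity $\mathrm{KL}(f,f_*)=\int(\ell e^\ell-e^\ell+1)\,dW$ has a nonnegative integrand, and shows that
$$\mathrm E\,\Xi\le p\log n/n+2\,\mathrm{KL}(f,f_*).$$

It remains to bound the first term. Cut an interval containing the support into $N_0=\lceil n^2e^L\rceil$ parts of equal $W$-mass. For $v\in\Pi_p$ with $\int e^vdW=1$, define a step function $U$ as follows. On a part where $v$ is monotone, let $\log U$ be the larger endpoint value of $\psi(v)$, rounded up to a multiple of $1/n$. On the at most $p$ other parts, let $\log U=L+2$.

Then $U\ge e^{\psi(v)}$. Since $e^{\psi(v)}$ has total variation at most $pe^{L+2}$, we also have $\int U\,dW\le1+C/n$. The function $U$ is determined by the exceptional parts and by the signs of $O(N_0nL)$ affine functions of the coefficients of $v$. So it ranges over a nonrandom family with at most $n^{Cp}$ members. Summing over that family,
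$$nP_n\psi(q)\le\sum_i\ell(X_i)+\log\Bigl\{1+\sum_U\prod_iU(X_i)e^{-\ell(X_i)}\Bigr\}.$$

Each product has mean at most $e^C$. By Jensen's inequality the last term has mean at most $Cp\log n$. Also $\Pr\{\sum\ell(X_i)\le-t\}\le e^{-t}$, so $\mathrm E\{\sum\ell(X_i)\}^+\le n\,\mathrm{KL}(f,f_*)+1$.

This bounds $\mathrm EH^2(\hat f,f_*)$ as required. Theorem 1 follows from the triangle inequality and $H^2(f_*,f)\le\mathrm{KL}(f,f_*)$. ∎

### 4.7. Proof of Theorem 2

Constants may now depend on $\alpha$. Put $s=n^{-\alpha-6}$. Since $\Pr(|X_1-X_2|\le2s)\le4s\int f^2$, the discs $D_i$ of radius $s$ about the observations are disjoint, except with probability $2n^{-4}$.

The sets $V=\{v>0\}$, $v\in\Pi_p$, form a class of Vapnik–Chervonenkis dimension $p+1$. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-1/(2n)$,
$$\sup_V\bigl|\sqrt{P_n(V)}-\sqrt{P(V)}\bigr|\le C\sqrt{p\log n/n}.\tag{4.17}$$
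On these two events the argument is deterministic.

Let $W$ have a density $f_*$ as in (a). Let $\delta$ be the supremum in (4.17) with $W$ in place of $P$. We prove
$$H^2(\hat f,f_*)\le C(\delta^2+p/n)\log n.\tag{4.18}$$
As in 4.1, we may assume that $W$ has bounded support, at the cost of a factor 2 in the upper bound on $f_*$.

Carry out the construction of 4.3 with the present discs, with $\rho_j=\eta^{2j+1}s$, and with $\Lambda=L=C_0\log n$ for a large constant $C_0$. Each disc has $W$-mass at most $n^{-5}$, and (4.4) holds. Each half of the real diameter of a disc has mass at least $e^{-L}$. So there are at most $p$ high observations, and (4.7) holds with $\Xi=p\log n/n$.

There are no peaks with $k=0$, since such a peak would satisfy $n^{-\alpha}\rho\le e^{-0.9u(x)}$, and hence $u(x)\le2a$. For a spike, the conclusion of Lemma 2 with $\lambda=\Lambda$ would give $n^{-\alpha}\le Cn^{1+\alpha}e^{-\Lambda/4}$, which is false. So the inequality of Lemma 3 holds, and the argument of 4.6 gives (4.2).

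Let $\chi(t)=\max\{-1,\min(t,L+2)\}$, so that $\chi\ge\psi$. Checking the ranges $t<-1$, $-1\le t\le2$ and $t>2$ gives
$$e^t\min(t,2)-\chi(t)\ge\tfrac12(e^{t/2}-1)^2,\qquad\chi(t)^2\le7(e^{t/2}-1)^2.$$
With $H=H(\hat f,f_*)$, (4.2) therefore implies
$$\tfrac12H^2\le(P_n-W)\chi(q)+Cp\log n/n.$$

Now $|P_n(V)-W(V)|\le2\delta\sqrt{W(V)}+\delta^2$. Integrate this over the level sets of $\chi(q)$, and apply the Cauchy–Schwarz inequality with weights $t$ and $1/t$:
$$(P_n-W)\chi(q)\le\frac2n+2\int_{1/n}^{L+2}\Bigl\{2\delta\sqrt{W(|\chi(q)|>t)}+\delta^2\Bigr\}dt\le\frac2n+C\delta H\sqrt{\log n}+C\delta^2\log n.$$
Solving for $H$ gives (4.18).

For (a), use $\delta\le H(f_*,f)+C\sqrt{p\log n/n}$, which follows from (4.17), and then the triangle inequality.

For (b), $f_*=\hat f_0$ satisfies the hypothesis of (a) with $\alpha+2$ in place of $\alpha$, once $n$ exceeds a constant depending on $K$. Here $W(V)=\int P_n(V-hz)K(z)\,dz$, and the class of sets $V$ is invariant under translation. By Minkowski's inequality and (4.17),
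$$\Bigl|\sqrt{W(V)}-\Bigl(\int_VK_h*f\Bigr)^{1/2}\Bigr|\le C\sqrt{p\log n/n}.$$
Hence $\delta\le H(K_h*f,f)+C\sqrt{p\log n/n}$, and (4.18) gives (b). ∎

## 5. Supplementing remarks

**5.1. The loss function.** Hellinger loss cannot be replaced by Kullback–Leibler loss in Theorem 1. Let $w=f$ be the Cauchy density and $p=2$. The log-likelihood has infinite slope at $q=0$ in the direction $-x^2$, so $\hat f$ has Gaussian tails. Thus $\mathrm{KL}(f,\hat f)=\infty$ almost surely, although the model is correct.

**5.2. Singular carriers.** The proof of Theorem 1 uses only that $W$ has no atoms. The theorem therefore holds for densities with respect to any $\sigma$-finite measure on the line without atoms, such as a Cantor measure.

**5.3. What is not proved.** The term $p/n$ in Theorem 1 is necessary. For a correct model with bounded support and fixed $p$, $4nH^2(\hat f,f)$ tends in distribution to $\chi^2_p$. We do not know whether the factor $\log n$ is needed for some carriers, and we do not claim that the logarithms in Theorem 2 are sharp. The proofs factorise polynomials in one variable, and say nothing about vector data or non-polynomial canonical variables.
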